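\documentclass{siamltex}
\usepackage{amssymb,amsmath}

\newcommand{\R}{\mathbb{R}}
\newcommand{\nv}{\mathbf{n}}
\newcommand{\tv}{\boldsymbol{\tau}}
\newcommand{\So}{\mathbf{S}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\Ca}{\mathcal{C}}
\newcommand{\Gw}{\Gamma_0^w}
\newcommand{\Gi}{\Gamma_0^{in}}
\DeclareMathOperator{\im}{im}
\DeclareMathOperator{\re}{Re}
\newtheorem{remark}[theorem]{Remark}

\title{Generic and Exact Controllability of Shape-Dependent Operators for Flow Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The wall shear stress of a planar Stokes flow depends nonlinearly on the shape of the wall. Leith\"auser, Pinnau and Fe{\ss}ler showed that, if the stress has no zeros, the linearization is approximately controllable up to a subspace of finite but undetermined dimension. For smooth domains and smooth nonconstant data we prove that this dimension equals the number of separation points, for an open and dense set of deformations of an arbitrarily short wall arc. Without separation the subspace is thus generically trivial, though not always. We also prove that the nonlinear operator is locally exactly controllable on compact parts of the wall, provided that the zeros of the stress are simple and avoid the ends of the wall, and that the unobserved part of the wall has no meromorphic Schwarz function. An arbitrarily small deformation of one unobserved arc achieves both conditions. Related results are obtained for potential flow.
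\end{abstract}

\section{Introduction}
We ask which profiles a flow can be made to produce along a wall when the wall is deformed. Two observables are considered: the tangential velocity $\So_p$ of a planar potential flow and the shear stress $\So_s$ of a planar Stokes flow. The question was raised by Leith\"auser, Pinnau and Fe{\ss}ler \cite{LPF} in connection with the design of polymer distributors. Their main result \cite[Theorem 4.2]{LPF} states that, if the shear stress vanishes nowhere on the wall, then the linearization $d\So_s$ has dense image in $L^2$ modulo a finite dimensional subspace. It does not decide whether this subspace is trivial, it excludes flows with separation, and it does not show that any profile is attained by an actual shape.

We address all three points, for domains and data of class $C^\infty$ (finite smoothness suffices in \cite{LPF}). Call a shape regular if the zeros of the stress are simple and avoid the ends of the wall. For a regular shape with $m$ zeros, the closure of the image of $d\So_s$ has finite codimension at least $m$. For an open and dense set of deformations of any wall arc, the shape is regular and the codimension is exactly $m$. In the situation of \cite{LPF} the quotient can therefore be removed for generic shapes, and an example shows that it cannot always be removed. Furthermore, near a regular shape the nonlinear operator attains every sufficiently close smooth profile on a compact part of the wall, even across separation points, as long as the rest of the wall has no meromorphic Schwarz function.

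We know of no later work that sharpens \cite{LPF}. That paper builds on the adjoint method of Chenais and Zuazua \cite{CZ}, which we also use. The nonlinear operator $\So_p$ was studied in \cite{LF} through a conformal pull-back. Several further ideas are borrowed. The use of the Nash--Moser theorem for free boundaries goes back to Schaeffer \cite{Sch} and Hamilton \cite{Ham}. Proving genericity by repeated shape differentiation with oscillating test functions is Henry's method \cite{Hen}; see \cite{OZ,CKL} for generic properties of plates and of the Stokes system. The link between biharmonic unique continuation and the Schwarz function is due to Borichev and Hedenmalm \cite{BH,Hed}. What makes these tools applicable here is that, up to a smoothing operator, the linearization acts on positive frequencies as an ordinary differential operator, with a regular singular point at each zero of the profile.

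Section \ref{sec:setup} fixes the setting. Section \ref{sec:pot} treats potential flow and contains two general propositions, which are used again for Stokes flow in Section \ref{sec:stokes}. A conclusion follows, and two appendices supply facts on tame maps and boundary operators. Our results are Theorem \ref{thm:pot} and, principally, Theorem \ref{thm:stokes}.

\section{Geometric Setup}\label{sec:setup}
Let $\Omega_0\subset\R^2=\mathbb{C}$ be a bounded connected domain of class $C^\infty$. Its boundary $\Gamma_0$ is the disjoint union of a closed in- and outflow part $\Gi$ and a relatively open wall $\Gw$. Both are nonempty finite unions of arcs of positive length and closed curves. We write $\nv$ for the outer normal, $\tv=i\nv$ for the tangent, $s$ for arclength and $\kappa$ for the curvature, so that $\partial_s\nv=\kappa\tv$. The datum $g\in C^\infty(\Gamma_0)$ is real, nonconstant, and locally constant on $\Gw$. The norm of $H^k$ is $\|\cdot\|_k$. Functions on a part of $\Gamma_0$ are extended by zero unless stated otherwise.

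Let $\U$ be a small open neighborhood of zero in the Fr\'echet space of real $h\in C^\infty(\Gamma_0)$ with $h=0$ on $\Gi$. For $h\in\U$ we extend $h\nv$ to a vector field $\theta$, constantly along normals and with a fixed cutoff, and put $\Omega_h=(\mathrm{Id}+\theta)(\Omega_0)$. These shapes are admissible in the sense of \cite{LPF}. Objects belonging to $\Omega_h$ carry the index $h$ and are pulled back by $\mathrm{Id}+\theta$; the pulled back line element is $\ell_h\,ds$. For an open arc $J\subset\Gw$ let
\[
\U_J=\{h\in\U;\ h=0\text{ outside }J\}.
\]
Curves close to $\Gamma_h$ are normal graphs over both $\Gamma_h$ and $\Gamma_0$, and the change of representation is continuous. In local arguments we may thus take any $\Omega_h$ as the new reference domain.

A shape operator is a smooth map $\So:\U\to C^\infty(\Gamma_0)$, $h\mapsto\sigma_h$. We write $\sigma=\sigma_0$. Its linearization is
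\[
d\So:C_c^\infty(\Gw)\to L^2(\Gw),\qquad v\mapsto (D\So(0)v)|_{\Gw}.
\]

\begin{definition}[Regular Shape, Defect]
The shape $\Omega_0$ is regular if $\sigma$ has only simple zeros in $\Gw$ and does not vanish at the end points of $\Gw$. The number of these zeros is $m(\Omega_0)$. The defect $\delta(\Omega_0)$ is the dimension of $(\im d\So)^\perp$ in $L^2(\Gw)$, and $d\So$ is approximately controllable if $\delta(\Omega_0)=0$. For $\Omega_h$ these notions are defined with $\Omega_h$ as reference domain.
\end{definition}

\begin{definition}[Local Exact Controllability]
An observation set is a compact set $K\subset\Gw$ which is a finite union of arcs of positive length and closed curves. We call $\So$ locally exactly controllable on $K$ if, for every neighborhood $\U'\subset\U$ of zero, the set $\{\So(h)|_K;\ h\in\U'\}$ is a neighborhood of $\So(0)|_K$ in $C^\infty(K)$.
\end{definition}

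The linearizations will be expressed through two boundary operators:
\begin{align*}
\Lambda_hf&=\partial_\nv\phi, &&\text{where }\Delta\phi=0\text{ in }\Omega_h\text{ and }\phi=f\text{ on }\Gamma_h,\\
A_hf&=\Delta\phi|_{\Gamma_h}, &&\text{where }\Delta^2\phi=0\text{ in }\Omega_h\text{ and }\phi=0,\ \partial_\nv\phi=f\text{ on }\Gamma_h.
\end{align*}
We drop the index when $h=0$. By Green's formula both operators are symmetric with respect to $\ell_h\,ds$. The solution maps $f\mapsto\phi$ extend injectively to distributions $f$, and $\phi$ is smooth up to every open arc on which $f$ is smooth (see \cite[Chapter 2]{LM}).

On each component of $\Gamma_0$ let $|D|$ be the Fourier multiplier $|\xi|$ with respect to $s$, and let $P$ be the projection onto the frequencies $\xi>0$. A family of linear operators $R_h$ is called \emph{negligible} if, for some $r$ and all $h$ in a fixed neighborhood of zero,
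\begin{equation}\label{negl}
\|R_hf\|_k\le C_k(1+\|h\|_{k+r})\|f\|_0\qquad\text{for all }k\ge0.
\end{equation}
Equality up to a negligible family is written $\equiv$. Lemma \ref{lem:structure} shows that
\begin{equation}\label{structure}
\Lambda_h\equiv\ell_h^{-1}|D|,\qquad A_h\equiv2\ell_h^{-1}|D|+2\kappa_h.
\end{equation}

\section{Potential Flow}\label{sec:pot}
The potential flow problem shows the mechanism in its simplest form. After computing the linearization we find its index, and then we pass from a dense image to exact controllability.

\subsection{Definition of the Shape Operator and Problem Statement}
Let $\Psi_h$ be harmonic in $\Omega_h$ with pulled back boundary values $g$. The tangential velocity is
\[
\So_p(h)=\sigma_h=-\partial_\nv\Psi_h,
\]
and its zeros on the wall are the stagnation points.

\begin{theorem}\label{thm:pot}
Let $\Omega_0$ be regular for $\So_p$.
\begin{enumerate}
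\item[(i)] We have $m(\Omega_0)\le\delta(\Omega_0)<\infty$. If $\kappa\ge0$ on $\Gw$, then $\delta(\Omega_0)=m(\Omega_0)$.
\item[(ii)] Whatever the curvature, $\So_p$ is locally exactly controllable on every observation set $K\ne\Gw$.
\end{enumerate}
\end{theorem}

\subsection{The Linearized Operator}
For the nonlinear result we need the derivative at all nearby shapes. Smooth tame maps are recalled in Appendix \ref{app:tame}.

\begin{lemma}\label{lem:linpot}
The map $\So_p$ is smooth tame. For $v\in C_c^\infty(\Gw)$ we have, on $\Gw$,
\[
D\So_p(h)v=-(\Lambda_h+\kappa_h)\big(\sigma_h(\nv\cdot\nv_h)v\big)+(\nv\cdot\tv_h)\,v\,\ell_h^{-1}\partial_s\sigma_h.
\]
In particular, $d\So_pv=-(\Lambda+\kappa)(\sigma v)$.
\end{lemma}
\begin{proof}
Tameness follows from Lemma \ref{lem:tame}. The tangential part of the displacement $v\nv$ only transports $\sigma_h$, which gives the last term. Let $v_n=(\nv\cdot\nv_h)v$ be the normal part. The shape derivative $\Psi'$ is harmonic with boundary values $\sigma_hv_n$. On the wall $\nabla\Psi_h$ is normal, so the variation of the normal does not contribute, and $\sigma_h$ varies by $-\partial_\nv\Psi'-v_n\partial_\nv^2\Psi_h$. Finally, $\partial_\nv^2\Psi_h=-\kappa_h\partial_\nv\Psi_h=\kappa_h\sigma_h$ there.
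\end{proof}

\subsection{Computation of the Defect}
Let $\tilde H$ be the closure of $C_c^\infty(\Gw)$ in $H^{1/2}(\Gamma_0)$. It consists of the functions in $H^{1/2}(\Gamma_0)$ that vanish on $\Gi$. The form $\langle|D|u,u\rangle$ on $\tilde H$ defines a nonnegative self-adjoint operator in $L^2(\Gw)$ with compact resolvent and domain
\[
X=\{u\in\tilde H;\ (|D|u)|_{\Gw}\in L^2(\Gw)\},
\]
which we equip with the graph norm. Commutators of $|D|$ with smooth functions are bounded on $L^2$. Hence $X$ embeds continuously in $H^1_{loc}(\Gw)$, and evaluation at a point of $\Gw$ is continuous on $X$.

\begin{lemma}\label{lem:core}
The space $C_c^\infty(\Gw)$ is dense in $X$.
\end{lemma}
\begin{proof}
Since $1+|D|:X\to L^2(\Gw)$ is an isomorphism, we must show that $\mu\in L^2(\Gw)$ vanishes if $(1+|D|)\mu=0$ in $\Gw$. It suffices to prove $\mu\in H^{1/2}(\Gamma_0)$, for then $\mu\in X$. Away from the end points this follows from ellipticity.

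Near an end point we use the Wiener--Hopf factorization (cf.\ \cite{Esk}). Cutting off $\mu$ gives $\mu_1\in L^2(\R)$, supported in $[0,\infty)$, such that $(1-\partial^2)^{1/2}\mu_1$ agrees on $(0,\infty)$ with some $f\in L^2(\R)$. Let $\Xi_\pm=(1\pm\partial)^{1/2}$. The operator $\Xi_+$ preserves support in $[0,\infty)$, and $\Xi_-^{-1}$ preserves support in $(-\infty,0]$. Therefore
\[
\Xi_+\mu_1-1_{(0,\infty)}\Xi_-^{-1}f\in H^{-1/2}(\R)
\]
is supported at the origin. No nonzero element of $H^{-1/2}(\R)$ has this property. Thus $\Xi_+\mu_1\in L^2$, that is, $\mu_1\in H^{1/2}$.
\end{proof}

\begin{proposition}\label{prop:index}
Let $a\in\R\setminus\{0\}$, let $q,b\in C^\infty(\Gamma_0)$ be real, and let $R$ be a bounded operator on $L^2(\Gamma_0)$. Suppose that $q$ has exactly $m$ zeros $s_1,\dots,s_m$ in $\overline{\Gw}$, all simple and all in $\Gw$. Put $X_q=\{u\in X;\ u(s_1)=\dots=u(s_m)=0\}$. Then $qC_c^\infty(\Gw)$ is dense in $X_q$, and
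\[
T:X_q\to L^2(\Gw),\qquad Tu=a|D|u+bu/q+Ru,
\]
is a Fredholm operator of index $-m$.
\end{proposition}
\begin{proof}
We have $qC_c^\infty(\Gw)=C_c^\infty(\Gw)\cap X_q$, and $X_q$ is closed of codimension $m$ in $X$. So density follows from Lemma \ref{lem:core}. By Hardy's inequality $u\mapsto u/q$ is bounded from $X_q$ to $L^2$. For $t\in[0,1]$ let $T^{(t)}u=a|D|u+t(bu/q+Ru)$. We claim that
\begin{equation}\label{apriori}
\|u\|_X\le C\big(\|T^{(t)}u\|_{L^2(\Gw)}+\|u\|_0\big),\qquad u\in X_q.
\end{equation}
It suffices to bound $u/q$ near each zero by the right-hand side. Place the zero at $s=0$, so that $tb/(aq)$ is the sum of $\beta/s$, with $\beta\in\R$, and a bounded function. Take a cutoff $\chi$ equal to one near $0$ and regard $y=\chi u/s$ as an element of $L^2(\R)$. The $L^2(\R)$ norm of $f=|D|(sy)+\beta y$ is bounded by the right-hand side of \eqref{apriori}. Its Fourier transform is $\hat f=i|\xi|\hat y'+\beta\hat y$. As $\beta$ is real,
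\[
\operatorname{Im}\int_\R\operatorname{sgn}(\xi)\,\hat f\,\overline{\hat y}\,d\xi
=\re\int_\R\xi\,\hat y'\,\overline{\hat y}\,d\xi=-\frac12\int_\R|\hat y|^2d\xi.
\]
The boundary terms vanish along a suitable sequence because $\hat y\in L^2$. Hence $\|y\|_0\le2\|f\|_0$, which proves \eqref{apriori}.

The embedding $X\subset L^2$ is compact, so each $T^{(t)}$ has closed image and finite dimensional kernel. The index is constant along a norm continuous path of such operators \cite[Theorem IV.5.17]{Kato}. The operator $T^{(0)}$ is the restriction of an operator of index zero to a subspace of codimension $m$. Its index is therefore $-m$.
\end{proof}

If $d\So v=-T(\sigma v)$ for such an operator $T$ with $q=\sigma$, then the closure of $\im d\So$ is $\im T$, and
\begin{equation}\label{defect}
\delta(\Omega_0)=m(\Omega_0)+\dim\ker T.
\end{equation}
The larger control spaces of \cite{LPF} give the same closure, since $\sigma v\in X_\sigma$ for every Lipschitz function $v$ vanishing on $\Gi$.

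\subsection{Exact Controllability}
At a zero of $\sigma$ the linearization is not elliptic, and its inverse does not regain the derivative that $\So$ loses. For this reason we use the Nash--Moser theorem.

\begin{proposition}\label{prop:exact}
Let $\So$ be a smooth tame shape operator and $K$ an observation set. Suppose that, for $v\in C_c^\infty(\Gw)$,
\begin{equation}\label{form}
D\So(h)v\equiv a|D|(qv)+bv\qquad\text{on }K,
\end{equation}
where $a,q,b\in C^\infty(\Gamma_0)$ are real and are smooth tame functions of $h$. Suppose that, at $h=0$, the function $a$ has no zeros and $q$ has only simple zeros on $K$. If $\{(d\So v)|_K;\ v\in C_c^\infty(\Gw)\}$ is dense in $L^2(K)$, then $\So$ is locally exactly controllable on $K$.
\end{proposition}
\begin{proof}
We construct a smooth tame right inverse of $v\mapsto(D\So(h)v)|_K$ for small $h$.

\emph{Step 1: an ordinary differential equation.} Put $My=-ia\,\partial_s(qy)+by$. Choose finitely many pairs of concentric open arcs $I_j'\Subset I_j\Subset\Gw$ such that the $I_j'$ cover $K$ and, at $h=0$, the function $q$ has no zero in $\overline{I_j}$ except possibly a simple one at the center. Take $\rho_j\in C_c^\infty(I_j')$ with $\sum\rho_j=1$ on $K$, and $\chi_j\in C_c^\infty(I_j)$ with $\chi_j=1$ on $I_j'$. Let $E$ extend functions from $K$ to $\Gamma_0$, boundedly in every $H^k$ with $k\ge0$ \cite{See}. Given a real $f\in C^\infty(K)$, we solve $My_j=f_j:=\rho_jEf$ on $I_j$.

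Suppose that $I_j$ contains a zero $s_0$ of $q$. It depends smoothly on $h$ and stays near the center. Write
\[
q=(s-s_0)\tilde q,\qquad \frac{b}{aq}=\frac{\beta}{s-s_0}+\partial_s\gamma,\qquad\gamma(s_0)=0.
\]
By Taylor's formula with integral remainder, the real number $\beta$ and the real functions $\tilde q\neq0$ and $\gamma$ are smooth tame in $h$. The integrating factor $|s-s_0|^{i\beta}e^{i\gamma}$ for $qy_j$ gives the solution
\begin{equation}\label{ode}
y_j(s)=\frac{ie^{-i\gamma(s)}}{\tilde q(s)}\int_0^1t^{i\beta}\,\Big(\frac{e^{i\gamma}f_j}{a}\Big)\big(s_0+t(s-s_0)\big)\,dt.
\end{equation}
This function is smooth across $s_0$. It is smooth tame in $(h,f)$: it is built from products and affine substitutions, and derivatives in $\beta$ only add integrable powers of $\log t$. Minkowski's inequality and $\int_0^1t^{-1/2}dt=2$ give $\|y_j\|_0\le C\|f\|_0$. If $I_j$ contains no zero, let $s_0$ be its center, put $\beta=0$, define $\gamma$ as before and take $y_j=iq^{-1}e^{-i\gamma}\int_{s_0}^se^{i\gamma}f_j/a$. This function has the same properties.

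On each component of $I_j\setminus I_j'$ we have $qy_j=c\,|s-s_0|^{-i\beta}e^{-i\gamma}$ with a constant $|c|\le C\|f\|_0$. So $f\mapsto a(\partial_s\chi_j)qy_j$ is negligible, and $y=\sum\chi_jy_j$ satisfies
\[
My\equiv\sum f_j,\qquad\|y\|_0\le C\|f\|_0.
\]

\emph{Step 2: a parametrix.} Fix $\chi\in C_c^\infty(\Gw)$ equal to one on all $I_j$, and put $Q_hf=2\chi\re Py$. The commutators of $P$ with $\chi,a,q,b$ are negligible (Appendix \ref{app:bd}), and $|D|P=-i\partial_sP$. Hence, on $K$,
\[
D\So(h)Q_hf\equiv2\re\big(a|D|(qPy)+bPy\big)\equiv2\re PMy\equiv2\re P\sum f_j\equiv f.
\]
Thus $(D\So(h)Q_hf)|_K=f+R_hf$, where $R_h$ is smooth tame and negligible. In particular $R_h$ is compact on $L^2(K)$.

\emph{Step 3: removal of the remainder.} Approximate $R_0$ by an operator of finite rank and use the density assumption. This yields $F=\sum_{i=1}^N(\cdot,e_i)_{L^2(K)}v_i$ with $v_i\in C_c^\infty(\Gw)$ such that $R_0-d\So F$ has norm less than one on $L^2(K)$. Replace $Q_h$ by $Q_h-F$. The new remainder $R_h$ is still smooth tame and negligible, and now $I+R_0$ is invertible on $L^2(K)$.

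We claim that $\|f\|_0\le C\|(I+R_h)f\|_0$ for all $h$ near zero. Otherwise there are $h_n\to0$ and $f_n$ with $\|f_n\|_0=1$ and $f_n+R_{h_n}f_n\to0$. By \eqref{negl} the sequence $R_{h_n}f_n$ is bounded in $H^1$, so a subsequence of $f_n$ converges in $L^2$ to some $f\ne0$. The $R_{h_n}$ are uniformly bounded on $L^2$ and converge to $R_0$ on smooth functions. Hence $(I+R_0)f=0$, a contradiction.

By the Fredholm alternative $I+R_h$ is invertible. From $(I+R_h)^{-1}=I-R_h(I+R_h)^{-1}$ and \eqref{negl} we get
\[
\|(I+R_h)^{-1}f\|_k\le\|f\|_k+C_k(1+\|h\|_{k+r})\|f\|_0.
\]
This estimate and the resolvent identity show that the family of inverses is continuous and tame. By Theorem \ref{thm:NM}(a) it is smooth tame. Hence $Q_h(I+R_h)^{-1}$ is the required right inverse.

Its values are supported in a fixed compact subset of $\Gw$. Let $\chi_*\in C_c^\infty(\Gw)$ equal one there. Theorem \ref{thm:NM}(b), applied near zero in $C^\infty(\Gamma_0)$ to $h\mapsto\So(\chi_*h)|_K$, completes the proof.
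\end{proof}

{\em Proof of Theorem \ref{thm:pot}}.
By Lemma \ref{lem:linpot} and \eqref{structure}, formula \eqref{defect} holds with $T=\Lambda+\kappa$. If $u\in\ker T$ has harmonic extension $\phi$, then $\int_{\Omega_0}|\nabla\phi|^2+\int_{\Gw}\kappa u^2=0$. For $\kappa\ge0$ this makes $\phi$ constant, and the constant is zero because $u=0$ on $\Gi$. This proves (i).

For (ii), note that \eqref{form} holds with $a=-\ell_h^{-1}$ and $q=\sigma_h\,\nv\cdot\nv_h$. Let $\mu\in L^2(K)$ be orthogonal to $\im d\So_p$. Then $\sigma(\Lambda+\kappa)\mu=0$ in $\Gw$ in the sense of distributions. On an arc of $\Gw\setminus K$ without zeros of $\sigma$ we obtain $\mu=\Lambda\mu=0$. The harmonic extension of $\mu$ has zero Cauchy data there, so $\mu=0$. Now apply Proposition \ref{prop:exact}.
\endproof

\begin{remark}\rm
In \cite[Theorem 3.2]{LPF} approximate controllability of $d\So_p$ is asserted if $\kappa\ge0$ and $\sigma\ne0$ almost everywhere. The word ``almost'' cannot be kept. Indeed, $\Lambda+\kappa:X\to L^2(\Gw)$ is then an isomorphism, and a single zero $s_0\in\Gw$ confines $\sigma v$ to the closed hyperplane $u(s_0)=0$. An isolated zero occurs in a disc if the wall is one arc, symmetric about a diameter, and $g$ is odd. The adjoint argument in \cite{LPF} tests only those elements of $(\im d\So_p)^\perp$ which lie in $H^{3/2}$.
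\end{remark}

\section{Stokes Flow}\label{sec:stokes}
For the shear stress two new difficulties arise. The adjoint argument provides only three of the four Cauchy data, and the kernel in \eqref{defect} has to be removed without a sign condition.

\subsection{Definition of the Shape Operator and Problem Statement}
Let the stream function solve
\[
\Delta^2\Psi_h=0\ \text{ in }\Omega_h,\qquad\Psi_h=g,\quad\partial_\nv\Psi_h=0\ \text{ on }\Gamma_h,
\]
and let $\omega_h=-\Delta\Psi_h$ be the vorticity. The shear stress operator is
\[
\So_s(h)=\sigma_h=\omega_h|_{\Gamma_h}.
\]
Its zeros on the wall are points of separation or reattachment; we call all of them separation points. We also put $\nu_h=\partial_\nv\omega_h=\Lambda_h\sigma_h$ and $\nu=\nu_0$.

A relatively open set $J\subset\Gamma_0$ is called \emph{exceptional} if it has a meromorphic Schwarz function. By this we mean a meromorphic function in $\Omega_0$ which extends continuously to a dense open subset of $J$ and equals $\bar z$ there. The empty set is exceptional. By Lemma \ref{lem:exc} below, a set is not exceptional if it contains two straight segments on different lines, or a nowhere analytic arc.

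\begin{theorem}\label{thm:stokes}
In the setting of Section \ref{sec:setup}, the operator $\So_s$ has the following properties.
\begin{enumerate}
\item[(i)] If $\Omega_0$ is regular, then $m(\Omega_0)\le\delta(\Omega_0)<\infty$.
\item[(ii)] For every $\Omega_0$, regular or not, and every open arc $J\subset\Gw$, the set
\[
\{h\in\U_J;\ \Omega_h\text{ is regular and }\delta(\Omega_h)=m(\Omega_h)\}
\]
is open and dense in $\U_J$. In particular, if $\So_s(0)\ne0$ on $\overline{\Gw}$, then for an open and dense set of small $h\in\U_J$ the linearization at $\Omega_h$ is approximately controllable in the whole space $L^2(\Gamma_h^w)$.
\item[(iii)] Let $\Omega_0$ be regular and let $K$ be an observation set. If $\Gw\setminus K$ is not exceptional, or if $\delta(\Omega_0)=0$, then $\So_s$ is locally exactly controllable on $K$.
\item[(iv)] For every $\Omega_0$, every observation set $K$ and every open arc $J\subset\Gw\setminus K$, the assumptions of (iii) hold with reference domain $\Omega_h$ for a dense set of $h\in\U_J$.
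\end{enumerate}
\end{theorem}

Proposition \ref{prop:example} shows that $\delta>m$ does occur, even without separation.

\subsection{The Linearized Operator}
The derivative has the same form as for potential flow.

\begin{lemma}\label{lem:linstokes}
The map $\So_s$ is smooth tame. For $v\in C_c^\infty(\Gw)$ we have, on all of $\Gamma_0$,
\[
D\So_s(h)v=-A_h\big(\sigma_h(\nv\cdot\nv_h)v\big)+v\,\nv\cdot\nabla\omega_h.
\]
\end{lemma}
\begin{proof}
Tameness follows from Lemma \ref{lem:tame}. On the wall $\nabla\Psi_h=0$, so the Hessian of $\Psi_h$ is $-\sigma_h\nv_h\otimes\nv_h$ there. Differentiating the boundary conditions shows that the biharmonic shape derivative satisfies $\Psi'=0$ and $\partial_\nv\Psi'=\sigma_h(\nv\cdot\nv_h)v$ on $\Gamma_h$, as in \cite[Lemma 4.8]{LPF}. The derivative of $\sigma_h$ is $-\Delta\Psi'+v\,\nv\cdot\nabla\omega_h$.
\end{proof}

For regular $\Omega_0$ we thus have $d\So_sv=-T(\sigma v)$ with
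\begin{equation}\label{T}
T:X_\sigma\to L^2(\Gw),\qquad Tu=Au-\nu u/\sigma.
\end{equation}
By \eqref{structure}, Proposition \ref{prop:index} and formula \eqref{defect} apply. We write $T_h$ for the operator \eqref{T} of the shape $\Omega_h$.

\subsection{Unique Continuation}
The next lemma is due to Borichev and Hedenmalm \cite{BH}; see also \cite{Hed}. We include the proof, which does not need simple connectivity.

\begin{lemma}\label{lem:uc}
Let $J$ be not exceptional. Let $\phi$ be real and biharmonic in $\Omega_0$ and smooth up to $J$. If $\phi=\partial_\nv\phi=\Delta\phi=0$ on $J$, then $\phi=0$. Consequently, a distribution $\mu$ on $\Gamma_0$ with $\mu=A\mu=0$ on $J$ is zero.
\end{lemma}
\begin{proof}
The functions $F_1=\partial_z^2\partial_{\bar z}\phi$ and $F_0=\partial_z^2\phi-\bar zF_1$ are holomorphic. The Hessian of $\phi$ vanishes on $J$, so $F_0+\bar zF_1=0$ there. If $F_1$ is not identically zero, then it vanishes on no subarc of $J$, and $-F_0/F_1$ is a meromorphic Schwarz function. Hence $F_1=0$. Then $\Delta\phi$ is constant and thus zero, so $\phi$ is harmonic with zero Cauchy data on $J$.
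\end{proof}

\begin{lemma}\label{lem:exc}
An open subset of $\Gamma_0$ is not exceptional if it contains two straight segments on different lines, or a nowhere analytic arc. For every open arc $J\subset\Gw$, the deformed arc contains a nowhere analytic subarc for a dense set of $h\in\U_J$.
\end{lemma}
\begin{proof}
Suppose that $\Sigma$ is a meromorphic Schwarz function. On a line, $\bar z$ is an affine function of $z$ which determines the line. By boundary uniqueness, a segment forces $\Sigma$ to equal this function in all of $\Omega_0$. This settles the first case.

Next let $\Sigma=\bar z$ continuously on an arc. Let $f$ map an upper half disc conformally onto a one-sided neighborhood of a point of this arc, with the diameter mapped into the arc. By the Kellogg--Warschawski theorem, $f$ is smooth up to the diameter and $f'\ne0$ there. The function $\overline{\Sigma(f(\bar\zeta))}$ continues $f$ holomorphically across the diameter, so the arc is analytic near that point.

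Finally, write a short piece of the curve as the graph of a function $\varphi$. Let $\psi$ be a smooth bump function which is nowhere analytic on some interval. On each rational subinterval, $\varphi+t\psi$ is analytic for at most one $t$. So all but countably many $t$ give a nowhere analytic subarc.
\end{proof}

\subsection{Generic Shapes}
We first make the zeros simple. Then we study a kernel of $T$ which survives all deformations of an arc.

\begin{lemma}\label{lem:regular}
For every open arc $J\subset\Gw$, the set of $h\in\U_J$ for which $\Omega_h$ is regular is open and dense.
\end{lemma}
\begin{proof}
Openness is clear. By Lemma \ref{lem:exc} and a change of reference domain, it suffices to approximate $\Omega_0$ when $J$ is nowhere analytic. Since $g$ is not constant, Lemma \ref{lem:uc}, applied to $\Psi_0$ minus a constant, shows that $\sigma$ vanishes on no subarc of $J$.

Let $x\in\overline{\Gw}$, and choose an open subarc $J'\subset J$, away from $x$, on which $\sigma\ne0$. For $v\in C_c^\infty(J')$ we have $(D\So_s(0)v)(x)=-\int\sigma v\,A\delta_x\,ds$, where $\delta_x$ is the Dirac measure. By Lemma \ref{lem:uc} this is nonzero for some $v$. By compactness there are $v_1,\dots,v_N\in C_c^\infty(J)$ such that $(t,x)\mapsto\So_s(\sum t_iv_i)(x)$ has nonzero $t$-gradient for all small $t\in\R^N$ and all $x\in\overline{\Gw}$. By the parametric form of Sard's theorem, for almost every small $t$ zero is a regular value on $\Gw$ and is not attained at the end points.
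\end{proof}

\begin{lemma}\label{lem:family}
Let $\Omega_0$ be regular. Then $\dim\ker T_h\le\dim\ker T$ for small $h\in\U$. Suppose that $J\Subset\Gw$ is an open arc with $\sigma\ne0$ on $\overline J$, and that
\begin{equation}\label{const}
\dim\ker T_h=\dim\ker T\qquad\text{for all small }h\in\U_J.
\end{equation}
Then every $u\in\ker T$ extends to a family $u_h=\sigma_hv_h\in\ker T_h$, for small $h\in\U_J$, with the following properties. The map $h\mapsto v_h\in L^2(\Gw)$ is continuous. The maps $h\mapsto u_h$ and $h\mapsto v_h^2$ are $C^1$ with values in $H^{-3}(\Gamma_0)$ and, after restriction, in $C^\infty(J)$.
\end{lemma}
\begin{proof}
The zeros of $\sigma_h$ on the wall depend smoothly on $h$. Choose diffeomorphisms $\eta_h$ of $\Gamma_0$, smooth in $h$ with $\eta_0=\mathrm{Id}$, which map the zeros of $\sigma$ to those of $\sigma_h$ and equal the identity outside small neighborhoods of these points. Parametrize $\Gamma_h$ temporarily by $(\mathrm{Id}+h\nv)\circ\eta_h$. Then $\sigma/(\sigma_h\circ\eta_h)$ is smooth on $\overline{\Gw}$ and smooth in $h$. By Lemma \ref{lem:structure}, the $T_h$ become a smooth family of bounded operators $\hat T_h:X_\sigma\to L^2(\Gw)$ on a fixed space.

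Let $X_1$ be a closed complement of $\ker T$ and let $\Pi$ be the orthogonal projection onto $\im T$. For small $h$ the map $\Pi\hat T_h:X_1\to\im T$ is invertible. Hence
\[
u\mapsto\hat u_h=u-(\Pi\hat T_h|_{X_1})^{-1}\Pi\hat T_hu
\]
maps $\ker T$ bijectively onto $\ker\Pi\hat T_h\supset\ker\hat T_h$. This gives the inequality, and under \eqref{const} the last two kernels agree.

Both $\hat u_h\in X_\sigma$ and $\hat u_h/(\sigma_h\circ\eta_h)\in L^2$ are smooth in $h$. Put $u_h=\hat u_h\circ\eta_h^{-1}$. Composition with $\eta_h^{-1}$ is strongly continuous on $L^2$. It turns smooth $L^1$-valued families into $C^1$ families in $H^{-3}$, as one sees by moving $\eta_h$ onto the test function. Finally, on $J$ we have the elliptic equation $A_hu_h=(\nu_h/\sigma_h)u_h$. By Lemma \ref{lem:structure}, if $u_h$ is $C^1$ in $h$ with values in $H^k_{loc}(J)$, then so is $|D|u_h$, and therefore $u_h$ is $C^1$ with values in $H^{k+1}_{loc}(J)$. Induction on $k$ finishes the proof.
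\end{proof}

From now on a dot denotes the derivative of a pulled back quantity at zero, in a direction $h\in C_c^\infty(J)$. By Lemma \ref{lem:linstokes},
\begin{equation}\label{dots}
\dot\sigma=-A(\sigma h)+\nu h,\qquad\dot\nu=\dot\Lambda\sigma+\Lambda\dot\sigma.
\end{equation}
Formulas for $\dot\Lambda$ and $\dot A$ are given in Lemma \ref{lem:hadamard}.

\begin{lemma}\label{lem:first}
Under the assumptions of Lemma \ref{lem:family}, including \eqref{const}, let $u=\sigma v\in\ker T$ and put $Y=\nu v^2-\Lambda(\sigma v^2)$. Then
\begin{equation}\label{G}
G:=2u\,\Lambda Au-\sigma AY+2\kappa\nu\sigma v^2-\partial_s\sigma\,\partial_s(\sigma v^2)=0\qquad\text{on }J.
\end{equation}
\end{lemma}
\begin{proof}
Fix $h\in C_c^\infty(J)$ and abbreviate the index $th$ by $t$. We have $u,u_t\in\tilde H$ and $A_tu_t=\nu_tv_t$ on $\Gw$. The symmetry of $A_t$ therefore gives
\[
\int_{\Gw}v_t\,(\sigma_tA_tu-\nu_tu)\,\ell_t\,ds=0.
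\]
The bracket is differentiable in $t$ with values in $L^2(\Gw)$ and vanishes at $t=0$. Divide by $t$ and let $t\to0$. With \eqref{dots} and $Au=\nu v$ on $\Gw$ we find
\[
0=\langle\dot Au,u\rangle-\langle\dot\Lambda\sigma,\sigma v^2\rangle+\langle\dot\sigma,Y\rangle.
\]
All distributions involved are smooth on $J$. Lemma \ref{lem:hadamard} and the symmetry of $A$ and $\Lambda$ give
\begin{align*}
\langle\dot Au,u\rangle&=\int_Jh\,\big(2u\,\Lambda Au-\nu^2v^2+\kappa\nu\sigma v^2\big)\,ds,\\
-\langle\dot\Lambda\sigma,\sigma v^2\rangle&=\int_Jh\,\big(\nu\Lambda(\sigma v^2)-\partial_s\sigma\,\partial_s(\sigma v^2)+\kappa\nu\sigma v^2\big)\,ds,\\
\langle\dot\sigma,Y\rangle&=\int_Jh\,\big(-\sigma AY+\nu^2v^2-\nu\Lambda(\sigma v^2)\big)\,ds.
\end{align*}
The sum is $\int_JhG\,ds$, and $h$ is arbitrary.
\end{proof}

Identity \eqref{G} is nonlocal. A second differentiation extracts a local statement from it.

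\begin{lemma}\label{lem:second}
Under the same assumptions, every $u\in\ker T$ vanishes on $J$.
\end{lemma}
\begin{proof}
Condition \eqref{const} also holds with reference domain $\Omega_h$, for small $h\in\U_J$. So \eqref{G} holds for $u_h$ on $\Omega_h$. By Lemmas \ref{lem:family} and \ref{lem:structure} we may differentiate this identity, which gives $\dot G=0$ on $J$. We compute the leading part of $\dot G$.

Let $h$ range over the smooth functions supported in a fixed closed subarc $J_0\subset J$, and write $h''=\partial_s^2h$. For an expression $F$ that is linear in $h$, write $F=O_j$ if
\[
\|\chi F\|_k\le C_{k,\chi}\|h\|_{k+j}\qquad\text{for all large }k\text{ and all }\chi\in C_c^\infty(J).
\]
The quantities $\dot\sigma$, $\dot u$, $(\sigma v^2)^{\textstyle\cdot}$, $(Au)^{\textstyle\cdot}$ and $\dot Y$ are continuous in $h$ with values in a fixed Sobolev space on $\Gamma_0$. They therefore satisfy a global bound $\|F\|_{-r}\le C\|h\|_r$ for some $r$. For $F$ with such a bound, pseudolocality and the local elliptic estimate give two rules. If $F=O_j$, then $|D|F$, $\Lambda F$ and $AF$ are $O_{j+1}$. If $(A-\nu/\sigma)F=O_{j+1}$, then $F=O_j$. We also use $|D|^2=-\partial_s^2$ and the fact that commutators of $|D|$ with smooth functions have order zero.

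For a fixed distribution $f$ that is smooth on $J$, Lemma \ref{lem:hadamard} and \eqref{structure} give
\[
\dot\Lambda f=O_1,\qquad\dot Af=-2fh''+O_1.
\]
From \eqref{dots} we obtain
\[
\dot\sigma=-2|D|(\sigma h)+O_0,\qquad\dot\nu=2\sigma h''+O_1.
\]
Differentiating $A_hu_h=(\nu_h/\sigma_h)u_h$ on $J$ now gives $(A-\nu/\sigma)\dot u=4uh''+O_1$. Hence
\[
\dot u=-2|D|(uh)+O_0,\qquad\dot v=(\dot u-v\dot\sigma)/\sigma=O_0.
\]
It follows that $(\sigma v^2)^{\textstyle\cdot}=-2|D|(\sigma v^2h)+O_0$, and the second order terms in $\dot Y$ cancel:
\[
\dot Y=2\sigma v^2h''+2|D|^2(\sigma v^2h)+O_1=O_1.
\]
So the derivative of $\sigma AY$ is $O_2$. The same holds for the last two terms of \eqref{G}, since $\dot\kappa=O_2$ and $\dot\ell=O_0$. For the first term we use $(Au)^{\textstyle\cdot}=(\nu v)^{\textstyle\cdot}=2uh''+O_1$ on $J$. Altogether,
\[
0=\dot G=4u\,|D|(uh'')+O_2=-4u^2|D|^3h+O_2.
\]
Take $h=\psi\cos(\lambda s)$ with $\psi$ supported in $J_0$, take $\chi=1$ on $J_0$, and let $\lambda\to\infty$. Then $\lambda^{-k-3}\|\chi u^2|D|^3h\|_k$ tends to a positive multiple of $\|u^2\psi\|_0$, whereas $\|h\|_{k+2}\le C\lambda^{k+2}$. Thus $u^2\psi=0$. As $\psi$ and $J_0$ are arbitrary, $u=0$ on $J$.
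\end{proof}

\subsection{Approximate and Exact Controllability}
The main theorem now follows by combining the preceding results.

{\em Proof of Theorem \ref{thm:stokes}}.
Part (i) is \eqref{defect} for the operator \eqref{T}.

By \eqref{defect}, the set in (ii) consists of the $h$ for which $\Omega_h$ is regular and $\ker T_h=0$. It is open by Lemma \ref{lem:family}. To prove density, let $\mathcal O\subset\U_J$ be open and nonempty. By Lemma \ref{lem:regular} we may shrink $\mathcal O$ so that all its shapes are regular. By Lemma \ref{lem:family}, the subset of $\mathcal O$ on which $\dim\ker T_h$ is minimal is open. By Lemma \ref{lem:exc} it contains a shape with a nowhere analytic subarc $J'\Subset J$, and we may assume that the stress has no zero on $\overline{J'}$. Take this shape as reference domain. Then \eqref{const} holds for $J'$. If $u\in\ker T$, Lemma \ref{lem:second} gives $u=0$ on $J'$, and so $Au=\nu u/\sigma=0$ on $J'$. Lemma \ref{lem:uc} yields $u=0$. Hence $\mathcal O$ meets the set in (ii). If $\sigma\neq0$ on $\overline{\Gw}$, then $m(\Omega_h)=0$ for small $h$, which gives the last assertion of (ii).

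For (iii), Lemma \ref{lem:linstokes} and \eqref{structure} give \eqref{form} with $a=-2\ell_h^{-1}$ and $q=\sigma_h\,\nv\cdot\nv_h$. It remains to check the density assumption of Proposition \ref{prop:exact}. This is clear if $\delta(\Omega_0)=0$. In the other case let $\mu\in L^2(K)$ be orthogonal to $\im d\So_s$. Then $\sigma A\mu=\nu\mu$ in $\Gw$ in the sense of distributions. On $\Gw\setminus K$ we have $\mu=0$, the function $A\mu$ is smooth, and the zeros of $\sigma$ are isolated. So $A\mu=0$ there, and Lemma \ref{lem:uc} gives $\mu=0$.

Part (iv) follows from Lemmas \ref{lem:exc} and \ref{lem:regular}.
\endproof

The restriction to generic shapes in (ii) is necessary.

\begin{proposition}\label{prop:example}
Let $\Omega_0$ be the unit disc and let $\Gw$ be an arc. There is a datum $g$ such that $\sigma>0$ on $\overline{\Gw}$ and $\delta(\Omega_0)\ge1$.
\end{proposition}
\begin{proof}
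Separation of variables gives $\Lambda=|D|$, $A=2|D|+2$ and $\sigma=2|D|(|D|+1)g$. Let $g$ be supported in the interior of $\Gi$. On the wall we then have $\sigma=2\Lambda g$ and $\nu=-\sigma''$, so $T=A+\sigma''/\sigma$ when $\sigma>0$.

The stresses obtained in this way are dense in $C^2(\overline{\Gw})$. Indeed, an annihilating functional is a distribution $\mu$ with $\mu=\Lambda\mu=0$ in the interior of $\Gi$, and hence is zero.

Choose $g_0$ with $\sigma$ so close to $1$ that $T$ is positive definite. Next take $0\le\psi\in C_c^\infty(\Gw)$ with $\int(\psi')^2>\int\psi A\psi$; a sufficiently narrow bump has this property. As $\varepsilon\to0$,
\[
\int\frac{\psi^2\psi''}{\psi+\varepsilon}\,ds\to-\int(\psi')^2ds.
\]
For small $\varepsilon$ we can thus choose $g_1$ with $\sigma>0$ so close to $\psi+\varepsilon$ that $\int\psi\,T\psi<0$. Along the segment from $g_0$ to $g_1$ the stress stays positive. The operator $T$ is self-adjoint with compact resolvent, and its lowest eigenvalue varies continuously and changes sign. At some point of the segment $\ker T\ne0$, and \eqref{defect} applies.
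\end{proof}

\section{Conclusion}
For generic smooth shapes, the linearized shear stress operator misses exactly one direction per separation point, and none if there is no separation. The missing directions can be recovered by leaving a short, nonexceptional piece of the wall unobserved. Near a regular shape every sufficiently close smooth profile is then produced exactly by some admissible domain. This last result is local in the $C^\infty$ topology and concerns observation sets away from the ends of the wall. We have not decided whether, for a nonempty unobserved part, the condition on the Schwarz function can be dropped.

\appendix
\section{Tame Maps}\label{app:tame}
We follow \cite{Ham}. The spaces $C^\infty(M)$, for compact manifolds $M$ with or without boundary, are tame Fr\'echet spaces. A continuous map $F$ between open subsets of such spaces is tame if, locally, $\|F(x)\|_k\le C_k(1+\|x\|_{k+r})$ for a fixed $r$ and all $k$. It is smooth tame if all its iterated directional derivatives exist and are tame. Products, nonlinear differential operators, traces and substitutions are smooth tame, and so are compositions of smooth tame maps.

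A tame family of linear maps satisfies $\|L_hf\|_k\le C_k(\|f\|_{k+r}+\|h\|_{k+r}\|f\|_r)$ near $h=0$. A negligible family therefore stays negligible when composed with a tame linear family on the left, or with a uniformly $L^2$-bounded family on the right.

\begin{theorem}[{from \cite[Theorems II.3.1.1 and III.1.1.3]{Ham}}]\label{thm:NM}
\begin{enumerate}
\item[(a)] If a smooth tame family of linear maps is invertible and the family of inverses is continuous and tame, then the family of inverses is smooth tame.
\item[(b)] Let $F$ be a smooth tame map from an open subset of a tame space into a tame space. If $DF$ has a smooth tame family of right inverses, then $F$ maps every neighborhood of a point $x$ onto a neighborhood of $F(x)$.
\end{enumerate}
\end{theorem}

\begin{lemma}\label{lem:tame}
Let $j\in\{1,2\}$ and let $\theta\in C^\infty(\overline{\Omega}_0,\R^2)$ be small. The pulled back solution of the Dirichlet problem for $\Delta^j$ in $(\mathrm{Id}+\theta)(\Omega_0)$ is a smooth tame function of $\theta$ and the pulled back data.
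\end{lemma}
\begin{proof}
The pulled back operator $L_\theta$ and the boundary operators are smooth tame, and the problem is uniquely solvable. After subtracting an extension of the boundary data, we consider smooth $U\in H_0^j(\Omega_0)$. The estimate $\|U\|_{2j}\le C\|L_\theta U\|_0$ holds at $\theta=0$, and hence uniformly for small $\theta$. Apply it to $Z_1\cdots Z_kU$, where the $Z_i$ are smooth vector fields tangent to $\Gamma_0$, and recover the remaining normal derivatives from the equation. Estimating the commutators by the interpolation inequalities for products gives
\[
\|U\|_{k+2j}\le C_k\big(\|L_\theta U\|_k+\|U\|_{k+2j-1}+\|\theta\|_{k+r}\|U\|_{2j}\big)
\]
with fixed $r$. Induction on $k$ yields a tame estimate for the inverse. Continuity follows from the resolvent identity, and Theorem \ref{thm:NM}(a) applies.
\end{proof}

\section{Boundary Operators}\label{app:bd}
Here $\theta$ is any small smooth vector field, not necessarily normal. We put $z=\mathrm{Id}+\theta$ and $\ell=|\partial_sz|$, and we read \eqref{negl} with $\theta$ in place of $h$. An integral operator is negligible if its kernel is a smooth tame function of $\theta$ with values in $C^\infty(\Gamma_0\times\Gamma_0)$.

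On a component of $\Gamma_0$ of length $L$ put $e(s)=\exp(2\pi is/L)$. Up to an operator of rank one, $P$ is the sum of $\frac12I$ and the singular integral with kernel $e'(t)/\big(2\pi i(e(t)-e(s))\big)$. If $c$ is a smooth tame function of $\theta$, then so is the smooth divided difference $(c(t)-c(s))/(e(t)-e(s))$. Hence the commutator $[P,c]$ is negligible.

The first formula of the next lemma is classical for a fixed domain (see \cite{Edw}). We need its dependence on $\theta$.

\begin{lemma}\label{lem:structure}
The families $\Lambda_\theta-\ell^{-1}|D|$ and $A_\theta-2\ell^{-1}|D|-2\kappa_\theta$ are negligible. They have smooth kernels which depend smoothly on $\theta$.
\end{lemma}
\begin{proof}
Let $\Ca f$ be the Cauchy integral of $f$ over the deformed boundary. It is holomorphic in the deformed domain. On each component,
\[
\frac{z'(t)}{z(t)-z(s)}-\frac{e'(t)}{e(t)-e(s)}=\partial_t\log\frac{z(t)-z(s)}{e(t)-e(s)}
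\]
is a smooth kernel and is smooth tame in $\theta$. The same holds for the Cauchy kernel between different components. By Plemelj's formula the boundary values satisfy $\Ca f\equiv Pf$.

Let $f$ be real. We regard $\nv$ and $\tv=i\nv$ on the deformed boundary as complex numbers and write $\partial_\tv=\ell^{-1}\partial_s$. For holomorphic functions, $\partial_\nv=-i\partial_\tv$ and $\partial_z=\bar\tv\partial_\tv$. Hence the harmonic function $\phi=2\re\Ca f$ satisfies $\phi\equiv f$ and $\partial_\nv\phi\equiv\ell^{-1}|D|f$ on the boundary.

The function $\Phi=\bar z\,\Ca(\nv f)-\Ca(\bar z\nv f)$ is biharmonic, and $\Phi\equiv0$ on the boundary. From $2\partial_{\bar z}=\nv(\partial_\nv+i\partial_\tv)$ we obtain there
\[
\partial_\nv\Phi\equiv2\bar\nv\,\Ca(\nv f)\equiv2Pf,\qquad
\Delta\Phi=4\bar\tv\,\partial_\tv\Ca(\nv f)\equiv4(-i\partial_\tv+\kappa_\theta)Pf.
\]
So $\phi=\re\Phi$ satisfies $\phi\equiv0$, $\partial_\nv\phi\equiv f$ and $\Delta\phi\equiv2\ell^{-1}|D|f+2\kappa_\theta f$.

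In both cases the errors in the Dirichlet data are given by smooth kernels that are smooth tame in $\theta$. We remove them by applying the solution operator of Lemma \ref{lem:tame} in the first variable of these kernels. The resulting corrections have the stated properties.
\end{proof}

\begin{lemma}\label{lem:hadamard}
The derivatives of $\Lambda_{th}$ and $A_{th}$ at $t=0$ are
\begin{align*}
\dot\Lambda f&=-\Lambda(h\Lambda f)-\partial_s(h\,\partial_sf)-\kappa h\Lambda f,\\
\dot Af&=A\big(\Lambda(hf)-hAf+\kappa hf\big)+h\Lambda Af.
\end{align*}
\end{lemma}
\begin{proof}
By Lemma \ref{lem:structure} and density, it suffices to consider smooth $f$. Let $\phi'$ be the shape derivative of the solution $\phi$ (see \cite{SZ}). We use $\dot\nv=-(\partial_sh)\tv$ and $\Delta=\partial_\nv^2+\kappa\partial_\nv+\partial_s^2$ on $\Gamma_0$.

In the harmonic case $\phi'=-h\Lambda f$ on $\Gamma_0$, and
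\[
\dot\Lambda f=\partial_\nv\phi'+h\,\partial_\nv^2\phi-\partial_sh\,\partial_sf,\qquad\partial_\nv^2\phi=-\kappa\Lambda f-\partial_s^2f.
\]
In the biharmonic case $\phi'=-hf$ and $\partial_\nv\phi'=-h(Af-\kappa f)$ on $\Gamma_0$. Subtracting the harmonic function with boundary values $-hf$ shows that $\Delta\phi'=A(\partial_\nv\phi'+\Lambda(hf))$ on $\Gamma_0$. Finally, $\dot Af=\Delta\phi'+h\,\partial_\nv\Delta\phi$ and $\partial_\nv\Delta\phi=\Lambda Af$.
\end{proof}

\end{document}
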